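\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Span}{\operatorname{Span}}

\title{A short proof of the Laplacian factorization\\ of dissipative coupling matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Medvedev states that a real coupling matrix is dissipative
if and only if it has the form $Q\Lambda_0$, where $\Lambda_0$ is the
Laplacian of a path and the symmetric part of $Q$ is negative definite.
We prove this theorem in a few lines. The factor $Q$ is given in closed form
as a sum of two terms, each with a nonpositive quadratic form.
The argument needs no pseudoinverse, no singular value decomposition, and no
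estimate or cancellation of cross terms. It also closes a gap in the
original proof, whose factor can be indefinite for a network of two
oscillators. The same formula treats other Laplacians, symmetric factors,
and uniformly dissipative time-dependent coupling.
\end{abstract}

\section{Introduction}

Let $N\ge 2$ copies of a system $\dot{\mathsf x}=\mathsf f(\mathsf x)$,
$\mathsf f\in C^2(\R^n,\R^n)$, interact according to
\begin{equation}\label{net}
\dot{\mathsf x}^{(i)}=\mathsf f(\mathsf x^{(i)})
+g\sum_{j=1}^N d_{ij}\,\mathsf L\,\mathsf x^{(j)},\qquad i=1,\dots,N.
\end{equation}
The matrix $D=(d_{ij})\in\R^{N\times N}$ describes the network,
$\mathsf L\in\R^{n\times n}$ selects the interacting variables, and
$g\ge0$ measures the intensity of the interaction. If the rows of $D$ sum to
zero, each solution $\xi(t)$ of the single system gives a synchronous solution
$\mathsf x^{(1)}=\dots=\mathsf x^{(N)}=\xi(t)$ of (\ref{net}).

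The stability of such solutions has been studied through the spectrum of $D$
by Pecora and Carroll \cite{pc98}, and through paths in the underlying graph by
V.~Belykh, I.~Belykh, and Hasler \cite{bbh04}. Medvedev \cite{M10} took an
algebraic approach. He singled out the class of dissipative matrices
(Definition~\ref{df.diss} below), which may be nonsymmetric and may have
off-diagonal entries of both signs. The theorem of that paper
\cite[Theorem~2]{M10} identifies this class with the set of products
$Q\Lambda_0$, where $\Lambda_0$ is the Laplacian of a path and $Q$ has negative
definite symmetric part. Dissipative matrices were later applied to
partially coupled limit cycles \cite{M11} and to consensus protocols \cite{M12}.

The substance of the theorem is the construction of $Q$. The equation
$Q\Lambda_0=D$ prescribes $Q$ on a hyperplane, and one has to extend it to
$\R^N$ without losing definiteness. In \cite{M10}, $Q$ is defined and tested
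separately on the hyperplane and on its normal. This leaves a cross term
unchecked, and Section~\ref{numerical} shows that the resulting matrix can be
indefinite. A complete proof can be drawn from work on the matrix equation
$\Delta X=Y$ with a sign condition on $\Delta+\Delta^*$; see Wu \cite{wu92},
Wu and Cain \cite{wc96}, Gro\ss{} \cite{gross}, and Baghel, Gillis, and Sharma
\cite{bgs}. The existence proof in \cite[Theorem~3.2]{bgs} starts from the
Moore--Penrose solution, adds a correction that cancels the cross terms, and
checks semidefiniteness by a singular value decomposition. Strict definiteness
then requires a further correction.

In this note we prove the theorem by choosing a solution of $Q\Lambda_0=D$
whose quadratic form is nonpositive on all of $\R^N$ from the outset, so that
there is no cross term to control. The choice is modeled on a classical device
for symmetric matrices: $Y(Y^TX)^{-1}Y^T$ maps $X$ to $Y$. Expressions of this
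type appear in the work of Khatri and Mitra \cite{km76} on nonnegative definite
solutions of matrix equations and in the BFGS update \cite[Chapter~6]{nw}.
A related term occurs in the longer formula of \cite[Theorem~4.1]{bgs}.
Our observation is that this device works without symmetry and settles
Medvedev's theorem at once. We make no claim of priority for the formula in
the general mapping problem, where we have not consulted the full texts of
\cite{wu92,wc96,gross}.

The proof is in Section~\ref{analysis}, and it relies on none of the results
cited above. Section~\ref{generalizations} contains three extensions.
The examples of Section~\ref{numerical} compare our factor with that of
\cite{M10} and correct two statements that accompany the theorem there.

\section{The analysis}\label{analysis}

For a real square matrix $M$, not necessarily symmetric, we write $M\prec0$
if $x^TMx<0$ for all $x\ne0$. This means that the symmetric part
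$M^s=(M+M^T)/2$ is negative definite. Such a matrix has trivial kernel, so it
is invertible. We abbreviate $(M^T)^{-1}$ to $M^{-T}$.

Let $\one=(1,\dots,1)^T\in\R^N$. Define the difference matrix
$S\in\R^{(N-1)\times N}$ and the Laplacian of a path by
\begin{equation}\label{S}
Sx=(x_2-x_1,\dots,x_N-x_{N-1})^T,\qquad \Lambda_0=S^TS.
\end{equation}
The rows of $S$ form a basis of $\one^\perp$. Thus $\ker S=\Span\{\one\}$,
and $S^T$ is injective with range $\one^\perp$.
If $D\one=0$, we expand the rows of $D$ in this basis and write
\begin{equation}\label{B}
D=BS,\qquad \hat D=SB.
\end{equation}
Here $B\in\R^{N\times(N-1)}$ is unique; its entries are
$b_{ik}=-(d_{i1}+\dots+d_{ik})$. Since $S$ is onto, $\hat D$ is the only matrix
with $SD=\hat DS$, so it is the reduced matrix used in \cite{M10}.

\begin{df}[\cite{M10}]\label{df.diss}
A matrix $D\in\R^{N\times N}$ is \emph{dissipative} if
$\ker D=\Span\{\one\}$ and $\hat D\prec0$.
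\end{df}

\begin{thm}[{\cite[Theorem~2]{M10}}]\label{thm.main}
A matrix $D\in\R^{N\times N}$ is dissipative if and only if $D=Q\Lambda_0$
for some $Q\in\R^{N\times N}$ with $Q\prec0$.
\end{thm}

\begin{proof}
If $D=QS^TS$ with $Q\prec0$, then $B=QS^T$ is injective, so $\ker D=\ker S$.
Also $\hat D=SQS^T\prec0$, because $S^T$ is injective.

Now let $D$ be dissipative, and put
\begin{equation}\label{Q}
Q=B\hat D^{-T}B^T-\one\one^T.
\end{equation}
Since $B^TS^T=\hat D^T$ and $\one^TS^T=0$, we have $QS^TS=BS=D$.
For $x\in\R^N$, define $y$ by $\hat D^Ty=B^Tx$. Then
\begin{equation}\label{form}
x^TQx=y^T\hat Dy-(\one^Tx)^2\le0.
\end{equation}
Equality forces $y=0$ and $\one^Tx=0$. In that case $x=S^Tv$ for some $v$,
so $B^Tx=\hat D^Tv$. Hence $v=y=0$ and $x=0$.
\end{proof}

We also record what dissipativity implies for the spectrum of $D$ and for the
dynamics of (\ref{net}). Both statements follow quickly from (\ref{B}).

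\begin{prop}\label{prop.spec}
If $D$ is dissipative, then $0$ is an algebraically simple eigenvalue of $D$,
and all other eigenvalues have negative real parts.
\end{prop}

\begin{proof}
The characteristic polynomial of $D=BS$ is $\lambda$ times that of
$\hat D=SB$. If $p+iq$, with $p,q$ real, is a unit eigenvector of $\hat D$ for
an eigenvalue $\lambda$, then
$\operatorname{Re}\lambda=p^T\hat Dp+q^T\hat Dq<0$.
\end{proof}

The next statement is known: see \cite[Theorem~2.10]{M11}, and the outline in
\cite[Section~3, D)]{M10}, which we follow. We use the Andronov--Witt theorem
\cite[Chapter~IX, Theorem~11.1]{hartman}: a nonconstant periodic solution of an
autonomous $C^1$ system in $\R^k$ is exponentially orbitally stable if $k-1$ of
its Floquet multipliers, counted with multiplicity, lie in the open unit disc.

\begin{prop}\label{prop.stab}
Let $\xi(t)$ be a nonconstant periodic solution of
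$\dot{\mathsf x}=\mathsf f(\mathsf x)$ with $n-1$ multipliers in the open unit
disc. Let $\mathsf L$ be symmetric positive definite and let $D$ be dissipative.
Then for all sufficiently large $g$ the solution $\one\otimes\xi(t)$ of
(\ref{net}) is exponentially orbitally stable.
\end{prop}

\begin{proof}
Let $\mathsf A(t)$ be the Jacobian of $\mathsf f$ at $\xi(t)$. The variational
equation is $\dot\eta=(I_N\otimes\mathsf A+gD\otimes\mathsf L)\eta$.
In the coordinates $\phi=(S\otimes I_n)\eta$ and $\mathsf z=\eta^{(N)}$ it reads
\begin{equation}\label{triang}
\dot\phi=(I_{N-1}\otimes\mathsf A+g\hat D\otimes\mathsf L)\phi,\qquad
\dot{\mathsf z}=\mathsf A\mathsf z+g(b^T\otimes\mathsf L)\phi,
\end{equation}
where $b^T$ is the last row of $B$. This system is block triangular, so its
multipliers are those of $\xi$ together with those of the equation for $\phi$.
Choose $m$ and $\alpha,\gamma>0$ such that $\mathsf A^s(t)\le mI$ for all $t$,
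$\mathsf L\ge\alpha I$, and $\hat D^s\le-\gamma I$. Then
$(\hat D\otimes\mathsf L)^s=\hat D^s\otimes\mathsf L\le-\alpha\gamma I$, and
\[
\frac{d}{dt}|\phi|^2\le2(m-g\alpha\gamma)|\phi|^2.
\]
For $g>m/(\alpha\gamma)$, all $(N-1)n$ multipliers of the equation for $\phi$
therefore lie in the open unit disc. With those of $\xi$ this makes $Nn-1$,
and the Andronov--Witt theorem applies.
\end{proof}

\section{Generalizations}\label{generalizations}

Formula (\ref{Q}) gives three further results with little extra work.

A) Other Laplacians. The proof of Theorem~\ref{thm.main} uses only that the
rows of $S$ form a basis of $\one^\perp$. Let $\Lambda$ be a symmetric positive
semidefinite matrix with kernel $\Span\{\one\}$, such as the Laplacian of a
connected undirected graph with positive weights. Then $\Lambda=S^TS$ for some
$S$ of this kind. If $D\one=0$, the corresponding reduced matrix satisfies
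$x^T\Lambda Dx=(Sx)^T\hat D(Sx)$. Hence $D=Q\Lambda$ for some $Q\prec0$ if and
only if
\begin{equation}
D\one=0\quad\mbox{and}\quad x^T\Lambda Dx<0\ \mbox{ for all }x\notin\Span\{\one\}.
\end{equation}
From now on $S$ is again the matrix in (\ref{S}).

B) Symmetric factors. A dissipative matrix $D$ has a symmetric factor
$Q\prec0$ if and only if $\hat D$ is symmetric. Necessity follows from
$\hat D=SQS^T$, and sufficiency from (\ref{Q}).

C) Time-dependent coupling. Suppose that $D(t)\one=0$ and
$y^T\hat D(t)y\le-\gamma|y|^2$ for all $y$ and $t$, with a fixed $\gamma>0$.
It is asserted in \cite[Section~3, B)]{M10} that the factors $Q(t)$ can be
chosen uniformly negative definite. We prove this with a constant that depends
neither on $N$ nor on the size of $D(t)$.

Fix $t$. The matrix $I_N-S^T\hat D^{-T}B^T$ vanishes on the range $\one^\perp$
of $S^T$, so it equals $u\one^T$, where $u$ is its first column. With $y$ as in
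(\ref{form}), this says that $x=S^Ty+(\one^Tx)u$. Since $\|S\|\le2$, the
Cauchy--Schwarz inequality gives
\[
|x|^2\le5\left(|y|^2+|u|^2(\one^Tx)^2\right).
\]
Now rescale the second term of (\ref{Q}), taking
$Q=B\hat D^{-T}B^T-\gamma|u|^2\one\one^T$. As before $Q\Lambda_0=D$, and
\begin{equation}
x^TQx=y^T\hat Dy-\gamma|u|^2(\one^Tx)^2\le-\frac{\gamma}{5}\,|x|^2.
\end{equation}
The entries of $Q$ are rational functions of those of $D$, with powers of
$\det\hat D\ne0$ as denominators. Therefore $Q(t)$ is measurable, continuous,
or smooth whenever $D(t)$ is.

\section{Numerical examples}\label{numerical}

All computations in this section are exact and can be checked by hand.

The first example shows why a new factor is needed. The matrix used in
\cite[(2.24)]{M10}, which we call $Q_0$, equals
$D(\Lambda_0|_{\one^\perp})^{-1}$ on $\one^\perp$ and sends $\one$ to $-\one$.
For $z\in\one^\perp$ and $s\in\R$,
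\begin{equation}
(z+s\one)^TQ_0(z+s\one)=z^TQ_0z+s\,\one^TQ_0z-Ns^2.
\end{equation}
The proof in \cite{M10} treats the first and last terms. The middle term
vanishes identically only if the columns of $D$ sum to zero, and otherwise it
may dominate. Take
\[
D=\begin{pmatrix}-10&10\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}10\\0\end{pmatrix},\qquad \hat D=-10.
\]
This matrix is dissipative, and the two constructions give
\[
Q_0=\frac12\begin{pmatrix}-11&9\\-1&-1\end{pmatrix},\qquad
Q=\begin{pmatrix}-11&-1\\-1&-1\end{pmatrix}.
\]
For $x=(1,3)^T$ we find $x^TQ_0x=2>0$. In contrast,
$x^TQx=-10x_1^2-(x_1+x_2)^2$ is negative for every $x\neq0$.

The second example is the directed ring of three oscillators:
\[
D=\begin{pmatrix}-1&1&0\\0&-1&1\\1&0&-1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&1\\-1&-1\end{pmatrix},\qquad
\hat D=\begin{pmatrix}-1&1\\-1&-2\end{pmatrix}.
\]
It is dissipative, since $\hat D^s=\operatorname{diag}(-1,-2)$.
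Formula (\ref{Q}) gives
\[
Q=\frac13\begin{pmatrix}-2&1&1\\-1&-1&2\\3&0&-3\end{pmatrix}-\one\one^T,
\]
with quadratic form
$-\frac23(x_1-x_3)^2-\frac13(x_2-x_3)^2-(x_1+x_2+x_3)^2$.
The nonzero eigenvalues of $D$ are $(-3\pm i\sqrt3)/2$. Thus the claim in
\cite[Corollary~4]{M10} that dissipative matrices have real spectrum is false,
and it should be replaced by Proposition~\ref{prop.spec}.

The third example concerns the statement, made just before the theorem in
\cite{M10}, that dissipativity is also necessary for exponential stability of
the synchronous solution. The matrices
\[
D_1=\begin{pmatrix}-7&7&0\\0&0&0\\0&1&-1\end{pmatrix},\qquad
D_2=\begin{pmatrix}-7&0&7\\0&-1&1\\0&0&0\end{pmatrix}
\]
describe the same network, with the labels $2$ and $3$ exchanged.
Both have kernel $\Span\{\one\}$, and
\[
\hat D_1=\begin{pmatrix}-7&0\\0&-1\end{pmatrix},\qquad
\hat D_2=\begin{pmatrix}-7&-6\\0&-1\end{pmatrix}.
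\]
The matrix $D_1$ is dissipative. The matrix $D_2$ is not, because
$y^T\hat D_2y=2$ for $y=(1,-3)^T$. For $\xi$ and $\mathsf L$ as in
Proposition~\ref{prop.stab} and large $g$, the synchronous solution is
exponentially orbitally stable for $D_1$, and hence, after relabeling, for
$D_2$. So dissipativity is not necessary for stability.

\section{Discussion}

The factorization theorem of \cite{M10} holds exactly as stated there.
Once the coupling matrix and its reduction are written as $BS$ and $SB$, the
proof consists of formula (\ref{Q}) and identity (\ref{form}). The first term of
(\ref{Q}) solves $Q\Lambda_0=D$ and inherits its sign from $\hat D$. The second
term leaves the product $Q\Lambda_0$ unchanged and makes the inequality strict.
The Laplacian is never inverted.

The theorem describes the networks for which the Euclidean norm of the vector
of consecutive differences decays at a uniform exponential rate, at every
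instant, along the flow of $\dot x=Dx$. This property suffices to synchronize
hyperbolic attracting limit cycles under strong, symmetric positive definite
local coupling. It depends on how the oscillators are numbered, however, so the
class of synchronizing networks is strictly larger. For the linear system
$\dot x=Dx$ with $D\one=0$, the exact criterion is that all eigenvalues of
$\hat D$ have negative real parts \cite[Theorem~3.3]{M12}. We have not examined
the estimates for noisy networks in \cite{M10}.

\end{document}
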